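# Exactly Solving Two-Briber Coalition Bribery in Parliamentary Elections Is EXP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We study parliamentary elections with two bribers, one supporting a coalition of parties and the other supporting the opposition. They act simultaneously and face the same prices, and a voter who gets two offers takes the one from her own side. The payoff is either the coalition's share of the seats or whether that share reaches a target.

Under Plurality with an electoral threshold and \$-bribery, a single briber's problem is known to be polynomial. We prove that with two bribers, deciding whether the exact value exceeds a given number is EXP-complete. It therefore has no polynomial-time algorithm, unconditionally. This holds with a constant number of parties, any sufficiently small fixed positive threshold, and prices in binary. It also holds when each voter either costs 1 or is unbribable, if the parties and the threshold are part of the input.

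The game is polynomial when the numbers of parties and of distinct prices are both bounded. For the seat-share payoff it is also polynomial when there is no threshold and budgets are polynomially bounded. We give related results for swap-bribery, coalition-shift-bribery and Borda.

## 1 Introduction

In a parliamentary election, a campaign often cares about the seats of a whole coalition. Barr, Aumann and Kraus [2] formalized this as the Coalition-Bribery problem (CB) and classified its variants as polynomial or NP-hard. Electoral thresholds give the problem its character, since moving a few votes between allies can save all the votes of a small party.

Such a transfer is also a risk. It brings the lending party closer to the threshold, where a rival campaign may push it under. A campaign with a rival should therefore randomize. Barr et al. close by asking for an equilibrium analysis with several bribers. We study the basic case of two opposed bribers, which we call *Competitive Coalition-Bribery* (CCB).

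**Types of Bribery.** We use the four price models of [2]: 1-bribery, \$-bribery, swap-bribery and coalition-shift-bribery. Both bribers face the same prices. A voter approached by both follows the briber of the side she originally supported.

**Voting Rules and Seat Allocation.** Seats are proportional to Plurality or Borda scores among the parties that pass a threshold $t$. The payoff is the coalition's fraction of the seats (the *share* objective), or the indicator that this fraction reaches $\varphi$ (the *target* objective).

**Results.** Table 1 lists the results. The main one is that a second briber takes Plurality with a threshold and \$-bribery from P to EXP-complete. Since $\mathrm{P}\ne\mathrm{EXP}$, this intractability needs no complexity assumption. Neither bounding the number of parties nor bounding the number of prices removes it, but bounding both does. Predicting exact equilibrium behavior is also EXP-hard, even up to a constant error in probability (Corollary 6).

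| Rule | Objective | Bribery types | Restriction | Complexity |
|---|---|---|---|---|
| Plurality$_t$, Borda$_t$ | both | all four | boundedly many parties and price functions | P (T1, T9) |
| Plurality$_t$ | both | \$, swap, shift | constant number of parties, small fixed $t>0$, binary prices | EXP-complete (T5, C8) |
| Plurality$_t$ | both | \$, swap, shift | each vote costs 1 or is unaffordable; $t,\varphi$ in the input | EXP-complete (T7, C8) |
| Plurality$_0$ | share | all four | polynomial budgets | P (T2) |
| Borda$_0$ | share | 1, \$, shift | polynomial budgets | P (T9) |
| Borda$_0$ | target | swap, shift | polynomial budgets; $\varphi$ in the input | EXP-complete (T10) |

*Table 1: Complexity of CCB. The subscript 0 means no threshold. T and C refer to theorems and corollaries.*

The lower bounds concern exact values and exactly optimal strategies. The constant number of parties in Theorem 5 is large, and its threshold is smaller than those commonly used.

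**Proofs.** The proofs of Lemma 3 and of Theorems 7 and 10 are in the appendix.

## 2 Related Work

**Complexity of Bribery.** Priced bribery is due to Faliszewski, Hemaspaandra and Hemaspaandra [10], and swap and shift bribery to Elkind, Faliszewski and Slinko [9].

**Parliamentary Elections.** Put and Faliszewski [18] and Bredereck et al. [7] study campaigns for a single party under thresholds. Coalition objectives were introduced in [2] and extended to control in [3]. These works have one strategic agent.

**Competing Campaigns.** Dekel, Jackson and Wolinsky [8] analyze sequential vote buying. Koutecký and Talmon [15] give algorithms for alternating campaigns with few candidates. Shaki, Aumann and Kraus [19] study equilibria of spending on issue salience. Our game has one simultaneous round, and its difficulty comes from mixed strategies.

**Succinct Zero-Sum Games.** Exactly solving a zero-sum game whose payoffs are given by a circuit is EXP-complete [11, 12]. Ianovski and Ong [14] store a computation table in a mixed strategy of a Boolean game, and our Lemma 11 adapts that idea. The closest lower bound is by Behnezhad et al. [4], who prove EXP-completeness for a Colonel Blotto game whose payoff is a general function of the two allocations. In CCB the payoff is fixed by the electoral rule, so the computation must be encoded in prices and party sizes. Zero-sum Blotto games with additive payoffs and unary budgets are polynomial [1, 5], and Theorem 2 uses the flow formulation of [5]. Bichler and Ghosh [6] prove PPAD-completeness for general-sum and multiplayer variants.

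**Joint Mixability.** Distributions are jointly mixable if they have a coupling with constant sum [13, 20]. Perchet, Rigollet and Le Gouic [17] use such couplings to construct Blotto strategies. We use them for hardness: in Theorem 5, optimal play fixes a constant number of marginals, and the budget forces their costs to have constant sum.

## 3 Model

We follow [2]. An election has a set $C$ of $m$ parties and $n$ explicitly listed voters. Voter $i$ has a preference order $O_i$. Under Plurality she gives one point to her top party. Under Borda she gives $m-k$ points to the party in position $k$.

A party is *active* if it gets at least a fraction $t$ of all points. Active parties divide the seats in proportion to their points. Votes for active parties are called active. We write $\mathit{seats}(A)$ for the fraction of seats held by a coalition $A\subseteq C$, and $\bar A=C\setminus A$.

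### Bribery

Briber $L$ supports $A$ and briber $R$ supports $\bar A$. An *offer* to a voter is a permissible order that changes the points she gives. Under Plurality, it names a new top party. Prices are nonnegative integers, defined as follows.

- **1-bribery:** every offer costs 1.
- **\$-bribery:** every offer to voter $i$ costs $p_i$.
- **Swap-bribery:** an offer costs the sum of $sw_i(x,y)$ over the pairs in which $y$ overtakes $x$.
- **Coalition-shift-bribery:** an offer that inverts $k$ pairs costs $s_i(k)$, where $s_i$ is monotone. No party of the other side may overtake a party of the briber's side.

A *bribe* makes at most one offer to each voter, with total price within the briber's budget, $B_L$ or $B_R$. The two bribes are chosen simultaneously. A voter with one offer accepts it. A voter with two accepts $L$'s if her original top party is in $A$, and $R$'s otherwise.

### 3.1 Problem Definition

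The payoff is $\mathit{seats}(A)$ under the share objective and $[\mathit{seats}(A)\ge\varphi]$ under the target objective, where brackets denote an indicator. Briber $L$ maximizes its expectation and $R$ minimizes it. This finite zero-sum game has a value, and its equilibria are the pairs of optimal mixed strategies.

**Definition 1 (Competitive Coalition-Bribery, CCB).**

*Given:* an election, a coalition, a seat allocation rule, prices, two budgets, an objective, and a rational number $q$.

*Decide:* whether the value of the game exceeds $q$.

Each briber has at most $(m!+1)^n$ bribes. Writing out the payoff matrix and solving a linear program shows that every variant of CCB is in EXP.

**Notations.** Under Plurality, $T=tn$ is the threshold in votes. A voter is *unbribable* if her price exceeds both budgets. For a vector $v$ and a set $Q$, we write $v(Q)=\sum_{j\in Q}v_j$. We identify sets with their 0/1 vectors.

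**Example.** Take Plurality with 100 voters, $t=10\%$ and target $\varphi=1/2$. The coalition is one party with 47 votes. The opposition parties $Y_1,Y_2,Y_3,Y_4$ have 11, 11, 9 and 22 votes. Two voters of $Y_1$ and two of $Y_2$ cost 1, all others are unbribable, and both budgets are 1.

If $Y_3$ stays inactive, the coalition has a majority. So $R$ must move a voter to $Y_3$, which leaves her party with 10 votes. Then $L$ wins exactly when he buys the other bribable voter of that party for the coalition. Uniform play is optimal for both, and the value is $1/4$.

## 4 Plurality

### 4.1 Polynomial Cases

**Theorem 1.** *If the numbers of parties and of distinct price functions are bounded by constants, then Plurality$_t$-CCB is in P, for both objectives and all four bribery types.*

*Proof.* A voter's type consists of her order and her price function. There are constantly many types, and constantly many options per voter, including no offer. The *table* of a bribe counts the voters of each type who get each option. There are polynomially many tables.

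If one briber picks a uniformly random bribe with a given table, the expected payoff depends on the other bribe only through its table. So it suffices to solve the matrix game on tables. An entry of this matrix is a sum over the polynomially many ways to count voters by type, option from $L$, and option from $R$. Each such count determines the payoff, and its probability is a product of multivariate hypergeometric probabilities. ∎

**Theorem 2.** *For the share objective and all four bribery types, Plurality$_0$-CCB can be solved in time polynomial in the input size, $B_L$ and $B_R$.*

*Proof.* With no threshold, the payoff is a sum over voters. Which offer a voter accepts does not depend on the contents of the offers. So a briber who allots $x$ to a voter may as well make the best offer for his side among those costing at most $x$. He finds it by trying to move each party straight to the top.

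A bribe is now a path in a layered graph whose node $(i,x)$ records that $x$ was allotted to the first $i$ voters. Each edge specifies an allotment and its offer, or no offer. Mixed strategies give unit flows, and every unit flow decomposes into a mixed strategy. The expected payoff is bilinear in the two flows. Dualizing the inner minimization gives a linear program of polynomial size, as in [5]. ∎

### 4.2 \$-Bribery with Threshold

All our reductions start from the following object.

**Definition 2 (Block system).** A block system consists of disjoint *blocks* $X_1,\dots,X_K$ of $2\ell$ *items* each, and a list of equations
$$v(Q^+)=v(Q^-),\qquad |Q^+|=|Q^-|\le5,$$
on a 0/1 vector $v$ indexed by the items. The items of an equation lie in distinct blocks.

A *half* of a block is a subset of size $\ell$. A vector is *standard* if it selects a half of every block. A distribution on standard vectors is *faithful* if the selected half of each block is uniformly distributed and all equations hold with probability 1.

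Fix an EXP-complete language $\mathcal L$.

**Lemma 3.** *There is a constant $K\ge11$ such that, given a word $\omega$, one can compute in polynomial time a block system with $K$ blocks and $\ell\ge K^6$, and two marked items in distinct blocks, with the following properties.*

1. *A faithful distribution exists.*
2. *If $\omega\notin\mathcal L$, then under every faithful distribution the marked items have equal values with probability 1.*
3. *If $\omega\in\mathcal L$, then under every faithful distribution they differ with probability at least $1/6$.*

Adding the equation that the marked items are equal gives the *closed system* of $\omega$. It has a faithful distribution if and only if $\omega\notin\mathcal L$.

Let $\alpha=1/\binom{2\ell}{\ell}$. Let $H$ be the size of the intersection of a fixed half with a uniformly random half of the same block. Thus $\mathbb E H=\ell/2$ and $\Pr[H=\ell]=\alpha$. We will often use that any set of at most $\ell-1$ items of a block lies in at least $\ell+1$ halves.

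**Lemma 4.** *Let $F(z)=\sum_{i=0}^{\ell}\lambda_i\binom zi$, with $\lambda_1,\dots,\lambda_{\ell-1}\ge0$ and $\lambda_\ell>0$. If a random half $D$ satisfies $\mathbb E F(|S\cap D|)\le\mathbb E F(H)$ for every half $S$, then $D$ is uniform.*

*Proof.* For an independent copy $D'$ of $D$, we get $\mathbb E F(|D'\cap D|)\le\mathbb E F(H)$. Moreover,
$$\mathbb E\binom{|D'\cap D|}{i}=\sum_{|Y|=i}\Pr[Y\subseteq D]^2 .$$
The probabilities on the right sum to $\binom\ell i$. So the right side is smallest when they are all equal, as they are for a uniform half, and its value is then $\mathbb E\binom Hi$. Equality must therefore hold for $i=\ell$, which says that $D$ is uniform. ∎

**Theorem 5.** *For every fixed rational $t$ with $0<t\le1/(2K+6)$, Plurality$_t$-CCB with \$-bribery, binary prices and $K+3$ parties is EXP-complete. This holds for the share objective and for the target objective with $\varphi=1/2$.*

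*Proof.* We turn a block system into a larger version of the example above.

**The election.** Choose an even $n=O(\ell)$ such that $T=tn$ is an integer and $T\ge10K\ell$. The parties are:

- $c_0$, with $a_0=n/2-\ell-1$ voters;
- *lenders* $c_1,\dots,c_K$, each with $T+2\ell-1$ voters;
- a *borrower*, with $T-K\ell$ voters;
- one more party with all remaining voters, of whom there are at least $T$.

Let $A=\{c_0\}$. Identify $X_k$ with $2\ell$ of the voters of $c_k$. All other voters are unbribable. Thus $c_0$ is always active, and $R$ prevails whenever both bribers approach a voter.

**Prices.** Number the equations $e=1,2,\dots$, and put
$$\xi_j=\sum_e 11^e\big([j\in Q_e^+]-[j\in Q_e^-]\big).$$
The two sides of an equation differ by at most 5. Hence a set $D$ of items satisfies all equations exactly when $\xi(D)=0$. Also $\sum_j\xi_j=0$.

Let $\Xi=\sum_j|\xi_j|$ and $P=2\Xi+1$. Item $j$ costs $P+\xi_j$. The budgets are $B_L=\ell P+\Xi$ and $B_R=K\ell P$. Then $L$ can afford exactly the sets of at most $\ell$ items. Briber $R$ cannot afford more than $K\ell$ items, and he can afford a set $D$ of $K\ell$ items exactly when $\xi(D)\le0$.

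**Payoffs.** Let $z$ be the number of voters who move to $c_0$, and let $u$ be the number of inactive votes. Then $\mathit{seats}(A)=(a_0+z)/(n-u)$. If some party is inactive, then $u\ge T-K\ell$.

For the target objective, set $g(z)=0$ and $\zeta=1$. For the share objective, set
$$g(z)=\frac{a_0+z}{n},\qquad \zeta=\frac{(a_0+\ell)(T-1)}{n(n-T+1)} .$$
In both cases:

- (a) The payoff is at least $g(z)$. If some party is inactive, it is at least $g(z)+\zeta/2$.
- (b) Let $z\le\ell$. If $u=0$, the payoff is $g(z)$. If $u=T-1$, it is at most $g(z)+\zeta$, with equality when $z=\ell$.

For the target objective, these follow from $a_0+\ell<n/2$ and $T-K\ell\ge2\ell+2$. For the share objective, the payoff minus $g(z)$ equals $(a_0+z)u/(n(n-u))$. This gives (b). When $u>0$ it is at least $a_0(T-K\ell)/n^2\ge0.9^3\zeta$, which gives (a).

Set $q=g(\ell/2)+\zeta\alpha$. An *attack* by $L$ offers $c_0$ to a half of one block. A bribe of $R$ is *standard* if it offers the borrower to a half of every block.

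**The value is at least $q$.** Let $L$ choose a uniformly random attack. An attack $S$ against a standard bribe $D$ has payoff
$$g(z)+\zeta\,[z=\ell],\qquad z=|S\setminus D|, \tag{1}$$
whose average over $S$ is $q$.

Now fix a nonstandard bribe of $R$. It leaves at least $K\ell$ items unapproached, and each is attacked with probability $1/(2K)$. So $\mathbb E z\ge\ell/2$. If $R$ sends fewer than $K\ell$ voters to the borrower, the borrower is inactive. Otherwise all his offers name the borrower, and some block has at most $\ell-1$ unapproached items. At least $\ell+1$ attacks take all of these items and make that lender inactive. In either case some party is inactive with probability at least $(\ell+1)\alpha/K>2\alpha$. By (a), the expected payoff is strictly greater than $q$.

**A strategy that holds $L$ to $q$ is faithful.** By the last paragraph, such a strategy uses only standard bribes $D$. By (1) and Lemma 4, applied to $X_k\setminus D$, it is uniform on the halves of each block. Hence $\mathbb E\,\xi(D)=\frac12\sum_j\xi_j=0$. The budget gives $\xi(D)\le0$ always. So $\xi(D)=0$ with probability 1, and all equations hold.

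**A faithful distribution holds $L$ to $q$.** The corresponding standard bribes are affordable. Fix any bribe of $L$. It has at most $\ell$ offers, each accepted with probability $1/2$. So $z\le\ell$ and $\mathbb E z\le\ell/2$. The borrower is active. A lender $c_k$ can become inactive only if $L$ approaches exactly $X_k\setminus D$. Some lender is therefore inactive with probability at most $\alpha$, and in that case $u=T-1$. By (b), the expected payoff is at most $q$.

**Conclusion.** The value equals $q$ if a faithful distribution exists, and exceeds $q$ otherwise. For the closed system of $\omega$, the value exceeds $q$ exactly when $\omega\in\mathcal L$. ∎

The proof also identifies all of $R$'s optimal strategies, which gives a hardness result with a constant gap.

**Corollary 6.** *In the setting of Theorem 5, given a game and two voters, it is EXP-hard to distinguish between the following cases.*

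- *In every equilibrium, $R$ always approaches both voters or neither.*
- *In every equilibrium, $R$ approaches exactly one of them with probability at least $1/6$.*

*Unless $\mathrm{BPP}=\mathrm{EXP}$, no randomized polynomial-time algorithm samples a bribe within total variation distance $1/20$ of an optimal strategy of $R$.*

*Proof.* Apply the construction to the system of Lemma 3 without closing it. The value is $q$, and $R$'s optimal strategies are exactly the faithful distributions. Use the marked items as the two voters. A sampler would approach exactly one of them with probability at most $1/20$ in the first case and at least $7/60$ in the second. Constantly many samples distinguish these cases with bounded error. ∎

Theorem 5 stores the equations in large prices. With many parties, they can be stored in party sizes instead.

**Theorem 7.** *For both objectives, Plurality$_t$-CCB with \$-bribery is EXP-complete even if every voter either costs 1 or is unbribable and both budgets are at most $n$. Here the number of parties is unbounded, and $t$ and $\varphi$ are part of the input.*

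By Theorem 2, the share version of these instances becomes polynomial when the threshold is removed.

### 4.3 Swap-Bribery and Coalition-Shift-Bribery with Threshold

**Corollary 8.** *Theorems 5 and 7 and Corollary 6 also hold for swap-bribery and coalition-shift-bribery, where a voter's cost means the least price of changing her top party.*

*Proof.* For shift prices, let $s_i(k)=p_i$ for all $k\ge1$. For swap prices, charge $p_i$ for overtaking the original top party and 0 for all other swaps. Every offer costs at least $p_i$, so every bribe is also an affordable \$-bribe. Moving a party of the briber's own side straight to the top is permissible and costs exactly $p_i$. The strategies prescribed in the proofs use only such offers, and their guarantees hold against all \$-bribes. ∎

## 5 Borda

**Theorem 9.** *Theorem 1 also holds for Borda$_t$. Theorem 2 holds for Borda$_0$ with 1-bribery, \$-bribery and coalition-shift-bribery.*

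*Proof.* The proof of Theorem 1 does not depend on the scoring rule. For Theorem 2, we only need to find a best offer of price at most $x$. For $m=2$, Borda is Plurality, so let $m\ge3$. Perform as many adjacent swaps as are affordable that lift a party of the briber's side over a party of the other side. Each gains one point, and no inversion gains more. If his side already occupies the top positions, one adjacent swap within a side is a best offer and also a cheapest one. ∎

For the target objective, Borda is hard even with no threshold.

**Theorem 10.** *For the target objective with $\varphi$ in the input, Borda$_0$-CCB is EXP-complete for coalition-shift-bribery and for swap-bribery, even with polynomially bounded prices and budgets.*

With one briber, Borda$_0$-CB with coalition-shift-bribery is polynomial [2].

## 6 Conclusions and Future Work

Under Plurality with a threshold, one briber with \$-prices can optimize in polynomial time, while exactly solving the game between two is EXP-complete. The hardness survives a bound on the number of parties or on the number of prices, and disappears when both are bounded.

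We have not settled 1-bribery with a threshold and unboundedly many parties, or the target objective under Plurality$_0$. We also do not know whether Theorem 5 holds at $t=5\%$. Our reductions use the rule that a voter prefers her own side's offer, so other rules for conflicting offers need separate study. Finally, our lower bounds do not rule out efficient algorithms for strategies whose payoff is close to optimal.

## Appendix A. Proof of Lemma 3

We first encode the computation by uniform marginals on a relation given by a circuit. We then replace the circuit by short equations, keeping the number of blocks constant.

**Lemma 11.** *There is a constant $\kappa$ such that, given $\omega$, one can compute in polynomial time a circuit deciding a set $\mathcal R$ of tuples $(\sigma_1,\dots,\sigma_\kappa,\beta)$, with $\sigma_k\in\{0,1\}^p$ and $\beta\in\{0,1\}$, with the following property. Call a distribution on $\mathcal R$ balanced if every $\sigma_k$ is uniform. A balanced distribution exists, and every balanced distribution has $\beta=[\omega\in\mathcal L]$ with probability 1.*

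*Proof.* Take a deterministic one-tape machine for $\mathcal L$. Write its computation as a $D\times D$ table, where $D$ is a power of two and $\log D$ is polynomial in $|\omega|$. We may assume that the head never visits the two border columns, that it halts in the second column, and that the halting configuration repeats.

List the cells row by row as $a_0,\dots,a_{G-1}$, where $G=D^2$. Each cell is a string of a constant number $b$ of bits. With indices modulo $G$,
$$a_g=f(g,a_{g-D-1},a_{g-D},a_{g-D+1}),$$
where $f$ is computable in polynomial time and ignores its last three arguments when $g\le D$. Cell $g^*=G-D+1$ shows the answer.

Let $p=1+\log_2G$, and identify $\{0,1\}^p$ with $\mathbb Z_G\times\{0,1\}$. Let $\Omega=\{0,D-1,D,D+1\}$. Besides $\beta$, a tuple has a *name* coordinate and a coordinate $(o,i)$ for each $o\in\Omega$ and $0\le i\le b$. So $\kappa=4b+5$. The set $\mathcal R$ has two kinds of tuples.

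- A *claim at $g$* is given by a cell value $x$ and a bit $\beta$. Its name is $(g,0)$. Its coordinate $(o,i)$ is $(g,\ \text{bit } i \text{ of }(\beta,x))$.
- A *check at $g$* is given by cell values $(x^o)_{o\in\Omega}$ and a bit $\beta$, subject to $x^0=f(g,x^{D+1},x^D,x^{D-1})$. If $g=g^*$, we also require $\beta=[x^0\text{ shows acceptance}]$. Its name is $(g,1)$. Its coordinate $(o,i)$ is $(g-o,\ 1-\text{bit } i\text{ of }(\beta,x^o))$.

Membership in $\mathcal R$ is decidable in polynomial time. Suppose the name is uniform. Then coordinate $(o,i)$ is uniform exactly when, for all $g$,
$$\Pr[\text{bit } i\text{ of }(\beta,x)\text{ is }1\mid\text{claim at }g]=\Pr[\text{bit } i\text{ of }(\beta,x^o)\text{ is }1\mid\text{check at }g+o]. \tag{2}$$
So a uniform name, together with the true cell values and the true answer, gives a balanced distribution.

Conversely, take any balanced distribution. We show by induction on $g$ that checks at $g$ have $x^0=a_g$ and claims at $g$ have $x=a_g$. For $g\le D$, the statement about checks is immediate. For $g>D$, the induction hypothesis and (2) show that the three inputs of the check are correct, so $x^0=a_g$. In both cases, (2) with $o=0$ gives the statement about claims.

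Finally, apply (2) to the bit $\beta$ with $o=D$ and $o=D-1$. This shows that $\Pr[\beta=1]$ is the same for claims at $g$ and at $g+1$. It is therefore the same for all names. For checks at $g^*$ it equals $[\omega\in\mathcal L]$. ∎

We now prove Lemma 3. Until the last step, an equation may repeat an item or use several items of one block.

**Wires.** We use von Neumann's extractor [16]. Let $r=4p$, and split $y\in\{0,1\}^r$ into $2p$ consecutive pairs. If at least $p$ pairs have unequal bits, let $\psi(y)$ consist of the first bits of the first $p$ such pairs. Otherwise let $\psi(y)=\bot$.

Build a circuit $\Gamma$ of AND and NOT gates, with inputs $y^1,\dots,y^\kappa\in\{0,1\}^r$ and $\beta$. It accepts exactly when one of the following holds:

- $(\psi(y^1),\dots,\psi(y^\kappa),\beta)\in\mathcal R$;
- all $\psi(y^k)$ equal $\bot$, and $\beta=0$.

We describe $\Gamma$ by integer constraints $w=w'+w''$ and $w=w'$ on 0/1 variables called *wires*. Introduce a wire $\mu$.

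- A gate $w'=\neg w$ becomes $\mu=w+w'$.
- A gate $w=w_1\wedge w_2$ becomes $w_1=w+w_3$, $w_2=w+w_4$ and $w_5=w_3+w_4$, with new wires $w_3,w_4,w_5$.
- The output wire equals $\mu$, and $\mu=\beta+\beta'$ for a new wire $\beta'$.
- New wires $\mu^k_i$ equal $\mu$, for $1\le k\le\kappa$ and $0\le i\le r$.

By replacing wires with chains of equal copies, we may assume that each wire occurs in at most three constraints, and at most once in each. The solutions with $\mu=1$ are exactly the accepting computations. The all-zero assignment is also a solution, and $\mu=0$ implies $\beta=0$.

**Equations.** A *signed variable* is an ordered pair of new items. Its value is the first item minus the second, and lies in $\{-1,0,1\}$. Give each wire $w$ a signed variable $d_w$, and read $w$ as $|d_w|$. For each constraint $w=w'+w''$, add three signed variables and the equations
$$e_1=d_{w'}+d_{w''},\qquad e_2=d_{w'}-d_{w''},\qquad 2e_3=d_w+d_{w'}+d_{w''}. \tag{3}$$
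For a constraint $w=w'$, omit $d_{w''}$. The first two equations are solvable exactly when $d_{w'}$ and $d_{w''}$ are not both nonzero. The third then imposes the right parity. So (3) is solvable exactly when $|d_w|=|d_{w'}|+|d_{w''}|$.

Create $\kappa$ *input blocks*. Block $k$ has items $x^k_i$ and $\tilde x^k_i$ for $0\le i\le r$. We use the same symbols for their values, and put $\delta^k_i=x^k_i-\tilde x^k_i$. Add signed variables $f^+_{k,i},f^-_{k,i}$ and the equations
$$\delta_0^k=d_{\mu_0^k},\qquad f^\pm_{k,i}=\delta^k_i-d_{y^k_i}\pm d_{\mu^k_i}\quad(1\le i\le r). \tag{4}$$
The first gives $\mu=|\delta^k_0|$. If $\mu=1$, the others force $\delta^k_i=d_{y^k_i}$. Written in items, each equation in (3) and (4) equates two sums with the same number of terms, at most five. The marked items are the two items of $d_\beta$.

**Blocks.** For each $k$ and each choice of sign, the first items of $f^\pm_{k,1},\dots,f^\pm_{k,r}$ form one block, and their second items form another.

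Say that $d_w$ *involves* $w$, and that each $e_j$ involves the wires of its constraint. Call $y^k_i$ and $\mu^k_i$ *partners*. Two of the $d$ and $e$ variables *conflict* if they involve the same wire or partner wires. The conflict graph has bounded degree, so a greedy algorithm colors it with a fixed number of colors. For each color, the first items form one block and the second items form another.

Call the items created so far *used*, and let $u$ be the largest number of them in a block. Pad all blocks to size $2\ell$. If up to $u$ items of a block with a uniform half are revealed one at a time, each conditional probability lies between $(1-u/\ell)/2$ and $(1+u/\ell)/2$. Let $\eta=(3/2)^{1/(2\kappa+1)}$, and take $\ell$ to be a sufficiently large constant multiple of $u^2$. Then, under a uniform half,
$$\text{every pattern on } j\le u\text{ items has probability in }[\eta^{-1}2^{-j},\ \eta\,2^{-j}]. \tag{5}$$

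**Properties 2 and 3.** Take a faithful distribution. Let $\mathcal E$ be the event that $\mu=1$ and no $\psi(y^k)$ is $\bot$. Outside $\mathcal E$ we have $\beta=0$. For every $k$, the event $\mathcal E$ coincides with
$$\delta_0^k\ne0\quad\text{and}\quad\psi(|\delta^k_1|,\dots,|\delta^k_r|)\ne\bot ,$$
which depends only on input block $k$. For independent fair bits this event has probability at least $1/4$. So $\Pr[\mathcal E]\ge1/6$ by (5).

Exchanging the item pairs with indices $2j-1$ and $2j$ preserves the uniform distribution on halves, and it swaps the two bits of the $j$th pair read by $\psi$. Hence, given $\mathcal E$, each $\psi(y^k)$ is uniform. The conditional distribution on $\mathcal R$ is therefore balanced. By Lemma 11, $\beta=[\omega\in\mathcal L]$ on $\mathcal E$. The marked items differ exactly when $\beta=1$, so both properties follow.

**Property 1.** It suffices to satisfy the equations while giving the used items of each block the law that they have under a uniform half. The unused items can then be drawn from the appropriate conditional distribution. Let $\theta=\ell/(2\ell-1)\le2/3$, the probability that two given items differ. We mix two cases. The first runs the circuit, and the second corrects the marginals.

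*The running case, with probability $\theta$.* For a uniform input block conditioned on $\delta_0\ne0$, let $\theta'$ be the probability that $\psi(|\delta_1|,\dots,|\delta_r|)\ne\bot$. With probability $\theta'$, draw $(\sigma_1,\dots,\sigma_\kappa,\beta)$ from a balanced distribution. Otherwise put all $\sigma_k=\bot$ and $\beta=0$.

Draw the input blocks independently, with block $k$ uniform subject to $\delta^k_0\ne0$ and $\psi(|\delta_1^k|,\dots,|\delta^k_r|)=\sigma_k$. Each input block is then uniform subject to $\delta_0\ne0$. Set $\mu=1$ and $y^k_i=|\delta^k_i|$, and give the other wires their values in the accepting computation.

Put $d_w=\varepsilon_ww$. For $w=y^k_i$ and $w=\mu^k_i$, the sign $\varepsilon_w$ is $2x^k_i-1$. All other signs are independent and fair. Equations (3) determine the $e$ variables, and (4) holds with $f^\pm_{k,i}=\pm(2x^k_i-1)$. A nonzero signed variable determines its two items. For a zero variable, set both items to one fresh fair bit.

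Fix a color with $j$ variables, and let $\pi$ be the law of their first items in this case. Negating all signs, which complements the input blocks, preserves the distribution and exchanges first and second items. So the second items also have law $\pi$. We claim that, pointwise,
$$\pi\le\eta^{2\kappa}2^{-j}. \tag{6}$$

To see this, condition on all wire values. The variables of the color are homogeneous linear functions of disjoint sets of signs, where partners share one sign. If these signs were independent and fair, the variables would be independent and symmetric about zero. Their first items would then be independent fair bits.

The only signs that need not be independent and fair come from the input blocks. Under our conditioning these blocks are independent, and each is uniform given its pattern $(|\delta_i|)_{0\le i\le r}$. By (5), each value of $(x^k_0,\dots,x^k_r)$ has conditional probability at most $\eta^22^{-r-1}$. So the law of all the signs is at most $\eta^{2\kappa}$ times the uniform law. This proves (6).

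*The idle case, with probability $1-\theta$.* Draw each input block uniformly subject to $\delta_0=0$. Give both $f^+_{k,i}$ and $f^-_{k,i}$ the item values $(x^k_i,\tilde x^k_i)$. For each color, let $\nu$ be the required law of $j$ items. Draw the first items from
$$\frac{\nu-\theta\pi}{1-\theta},$$
and copy them to the second items. This is a probability distribution, because (5) and (6) give $\theta\pi\le\eta^{-1}2^{-j}\le\nu$. All $d$ and $e$ variables are zero, and (3) and (4) hold.

In the mixture, the input blocks are uniform, and both blocks of each color have law $\nu$. In each case, a block of $f$ items equals $(x_i^k)_{i\ge1}$, $(\tilde x_i^k)_{i\ge1}$ or $(1-x_i^k)_{i\ge1}$. Given whether $\delta_0^k=0$, these three vectors have the same law. So such a block has the overall law of $(x^k_i)_{i\ge1}$, as required.

**Distinct blocks.** Make ten copies of every block, and add equations between corresponding items. In each earlier equation, take the $j$th term from the $j$th copy. The three properties are preserved, and the items of each equation now lie in distinct blocks. The number $K\ge11$ of blocks depends only on $\kappa$, so we may also require $\ell\ge K^6$. ∎

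## Appendix B. Proof of Theorem 7

Fix the closed system of $\omega$. Let $I$ be its set of items, and let $N=K\ell$. We pass through a game in which all numbers are polynomially bounded.

### B.1 A Token Game

**Moves.** A *plain move* is the union of five blocks and a half of a sixth.

For each equation, fix five blocks whose union contains $Q^-$ and avoids $Q^+$. Also fix a sixth block that avoids $Q^+$. A *test move* for this equation consists of the five blocks, with $Q^-$ replaced by $Q^+$, together with any half of the sixth. Every move has $11\ell$ items.

**Weights.** Number the items of each block $1,\dots,2\ell$. The *signature* of a set of items lists, for each block, how many of its items are in the set and the sum of their numbers. A set with the signature of a move is itself a move. Indeed, a count of $0$, $1$, $2\ell-1$ or $2\ell$, together with the sum, determines the subset of the block, and in the sixth block every half is allowed.

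Let $b=4\ell^2$, and give item number $i$ of block $k$ the weight $b^{2k-2}(1+ib)$. The weight of a set is its signature written in base $b$, and is less than $W_0=b^{2K}$. Since $K$ is constant, $W_0$ is polynomial. The set $\Lambda$ of weights of moves is computable in polynomial time, because the sums of halves form an interval of integers.

For each $\lambda\in\Lambda$, add a *filler* of weight $W_0+\lambda$. Let $U$ be the set of items and fillers, with weights $w_j$. Let $W$ be the total weight of the fillers minus $W_0$. Call $J\subseteq U$ *legal* if $w(J)=W$.

This condition says that the omitted fillers weigh $W_0+w(J\cap I)$. So exactly one filler is omitted, and $w(J\cap I)\in\Lambda$. Thus a legal set is precisely a move together with all fillers except the one matching its weight. All legal sets have the same size $h$.

**The game.** A hider places at most $N$ tokens on $U$, with $v_j$ tokens on $j$. A seeker chooses a legal set $J$. The *score* is $z=N-v(U\setminus J)$. The seeker receives $F(z)$, where $F$ is one of
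$$F_1(z)=[z\ge6\ell],\qquad F_2(z)=\frac1{c-z}\quad\text{with }c>8KN^3 .$$
Let $\bar F=\mathbb E F(5\ell+H)$. We regard a standard vector as a placement with no tokens on fillers.

**Lemma 12.** *Under a faithful distribution, the score of every legal set is distributed as $5\ell+H$. Conversely, a mixed strategy of the hider that holds every legal set to at most $\bar F$ is faithful.*

*Proof.* The first statement follows from the definition of the moves. We prove the converse in three steps.

*First step: all placements are standard.* Let the seeker use a uniformly random plain move. A standard placement gives exactly $\bar F$. We show that every other placement gives more.

Suppose first that $v$ is nonstandard and has all $N$ tokens on items. Put $e_k=v(X_k)-\ell$, so that $\sum_ke_k=0$.

Consider $F_1$. If all $e_k$ are zero, some block has an item with at least two tokens, so $\ell-1$ of its items carry all its tokens. Take it as the sixth block. Otherwise take the five blocks with the largest $e_k$, and the next one as the sixth. The first five have total excess $u\ge1$, and all six have total excess at least 0. Hence some $\ell-1$ items of the sixth carry at least $\ell-u$ tokens.

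In both cases, at least $\ell+1$ halves of the sixth block give score at least $6\ell$. There are at most $K^6$ choices of blocks. So the payoff is at least $(\ell+1)\alpha/K^6>\alpha=\bar F$.

Consider $F_2$. The mean score is $11\ell/2$, as it is for a standard placement. Let $\sigma=\sum_ke_k^2$ and $\rho=\sum_jv_j(v_j-1)$, so that $\sigma+\rho\ge1$. Given the six blocks, the mean score is a constant plus the inner product of $(e_k)$ with a uniformly random permutation of $\gamma=(1,1,1,1,1,\frac12,0,\dots,0)$. Writing $\bar\gamma$ for the average entry, this conditional mean has variance
$$\frac{\sigma}{K-1}\sum_k(\gamma_k-\bar\gamma)^2\ \ge\ \frac{\sigma}{2K}.$$
For a uniform half $S$ of $X_k$,
$$\operatorname{Var}v(S)=\frac{2\ell\sum_{j\in X_k}v_j^2-v(X_k)^2}{8\ell-4}.$$
Its average over $k$ is $\big(\ell^2+(2\ell\rho-\sigma)/K\big)/(8\ell-4)$. Adding the two variances, $\mathbb E z^2$ exceeds its value for a standard placement by at least $(\sigma+\rho)/(4K)\ge1/(4K)$. Now
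$$F_2(z)=\frac1c+\frac z{c^2}+\frac{z^2}{c^3}+\frac{z^3}{c^3(c-z)},$$
and the last term lies in $[0,2N^3/c^4]$. So the payoff exceeds $\bar F$ by at least $1/(4Kc^3)-2N^3/c^4>0$.

It remains to treat tokens that are unplaced or lie on fillers. The plain moves that omit a given filler, if there are any, all use the same six blocks. Moving a token from that filler to an item outside those blocks raises the score of no plain move. Neither does putting an unplaced token on any item. Relocate all such tokens. For the last one at least two blocks are available, so we can make the result nonstandard. The previous cases then apply.

*Second step: each block is uniform.* Apply Lemma 4 to the function $z\mapsto F(5\ell+z)$ on $\{0,\dots,\ell\}$, using the plain moves. For $F_1$ this function is $\binom z\ell$. For $F_2$, Newton's formula gives the positive coefficients $\lambda_i=i!/\prod_{j=0}^i(c-5\ell-j)$.

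*Third step: the equations hold.* Fix an equation and let $u=v(Q^+)-v(Q^-)\in[-5,5]$. By the second step, $\mathbb E u=0$. Put $G(u)=\mathbb E_HF(5\ell+u+H)$. Averaging over the test moves of the equation gives $\mathbb E\,G(u)\le G(0)$.

For $F_2$, the function $G$ is strictly convex, so $u=0$ with probability 1. For $F_1$, we have $G(0)=\alpha$ and $G(u)\ge\alpha(1+u)$. This inequality is strict for $u\ge1$, since then $G(u)\ge(1+\ell^2)\alpha$. So $u\le0$ with probability 1, and $\mathbb E u=0$ gives $u=0$. ∎

### B.2 The Election

Briber $L$ will choose a legal set by sacrificing the corresponding parties of his own coalition. He uses their voters to lift other parties over the threshold. Put
$$M=N+1,\quad g_j=N+Mw_j,\quad Y=\sum_{j\in U}g_j,\quad s=3Y+3,\quad T=s+Y.$$
The budgets are $B_L=hs+2MW$ and $B_R=N$. The parties are as follows.

- For each $j\in U$, the coalition has a *donor* with $T+g_j$ voters. Exactly $s+2Mw_j$ of them cost 1.
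- The coalition has $B_L$ *reserve* parties, and the opposition has $N$. Each has $T-1$ voters.
- The opposition has one more party with $b_0=2Z^2$ voters, where $Z$ is the number of voters of all other parties.

All remaining voters are unbribable. Let $n=Z+b_0$ and $t=T/n$. All these numbers are polynomially bounded.

From now on, $a$ and $b$ denote the numbers of active votes of $A$ and $\bar A$. Since $b_0\le a+b\le n$ and $a\le Z$,
$$a\le n\cdot\mathit{seats}(A)\le a+\tfrac12. \tag{7}$$
Define
$$a^*=TB_L+\sum_{j\in U}(T+g_j)-h(T+N)-MW,\qquad \varphi=\frac{a^*-N+6\ell}{n}.$$
By (7), the target is met exactly when $a\ge a^*-N+6\ell$.

Let $\Phi(z)$ be the payoff when $a=a^*-y$ and $b=b_0+Ty$, where $y=N-z$. For the target objective, $\Phi=F_1$. For the share objective,
$$\Phi(z)=\frac1{T-1}\left(\frac{a^*+c-N}{c-z}-1\right),\qquad c=N+\frac{a^*+b_0}{T-1}.$$
This is an increasing affine function of $F_2$. Also $c\ge2Z\ge2s^2>8KN^3$, because $s\ge6N^2$.

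Set $q=\mathbb E\,\Phi(5\ell+H)$. We show that the value is at most $q$ exactly when a faithful distribution exists. We use that adding one voter to a party raises its active votes by an amount between 0 and $T$.

**If the value is at most $q$.** For a legal $J$, let $L$ buy all bribable voters of the donors in $J$. There are exactly $B_L$ of them, and he sends one to each reserve party of $A$.

Suppose $R$ makes $v_j$ offers in donor $j$. Since $L$ prevails in conflicts, exactly $y=v(U\setminus J)$ of them are accepted. Donors outside $J$ stay active, because $g_j\ge N$. So $a\ge a^*-y$ and $b\le b_0+Ty$, and the payoff is at least $\Phi(N-y)$. An optimal strategy of $R$ therefore gives a strategy of the hider that holds every legal set to $\bar F$. By Lemma 12, that strategy is faithful.

**If a faithful distribution exists.** Let $R$ draw $v$ from it. For each $j$ with $v_j=1$, he approaches a uniformly random bribable voter of donor $j$. His $N$ offers name distinct reserve parties of $\bar A$.

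Fix a bribe of $L$, with $o_j$ offers in donor $j$. Put
$$J=\{j:o_j>g_j\},\qquad \chi=\sum_{j\notin J}o_j\le Y,\qquad \Delta=B_L-\sum_jo_j\ge0 .$$
Let $y$ count $R$'s accepted offers in donors outside $J$. First remove all bribed voters from their parties, which makes the donors in $J$ inactive. Then add them to their new parties. This gives $b\ge b_0+Ty$ and
$$a\le T\sum_jo_j+\sum_{j\notin J}(T+g_j-o_j)-y=a^*-\mathit{loss}-y,$$
where
$$\mathit{loss}=T\Delta+(|J|-h)(T+N)+M(w(J)-W)+\chi .$$
Counting the bribable voters of the donors in $J$ gives
$$\Delta+\chi\ge(h-|J|)s+2M(W-w(J)). \tag{8}$$
Both $MW$ and $Mw(J)$ are at most $Y$. There are three cases.

- If $|J|>h$, then $\mathit{loss}\ge T-Y\ge M$.
- If $|J|<h$, then (8) gives $\Delta\ge(h-|J|)s-3Y\ge3(h-|J|)$. So $\mathit{loss}\ge2T-N-Y\ge M$.
- If $|J|=h$, then (8) and $\Delta+\chi\ge0$ give $\mathit{loss}\ge M|w(J)-W|$.

Hence $a\le a^*-N-1$ whenever $J$ is not legal.

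If $J$ is legal, then $\mathit{loss}\ge\chi$. Let $\tau$ count $R$'s offers outside $J$ that are lost to $L$. Then $\tau\le\chi$, $\mathbb E\tau\le\chi/s\le\chi/2$, and $y=N-v(J)-\tau$. So
$$a\le a^*-N+v(J)-(\chi-\tau). \tag{9}$$

For the target objective, $L$ can succeed only if $J$ is legal and $v(J)\ge6\ell$. By Lemma 12, this has probability at most $\alpha=q$.

For the share objective, suppose first that $J$ is legal and $\chi=0$. The payoff is then at most $\Phi(v(J))$, whose mean is $q$. In all other cases, (9) or the bound for illegal sets gives $\mathbb E a\le\bar a-\frac12$, where $\bar a=a^*-N+11\ell/2$. By (7), the expected share is at most $\bar a/n$. The left inequality of (7), applied to the outcomes that define $\Phi$, gives $\bar a/n\le q$.

So the value exceeds $q$ exactly when $\omega\in\mathcal L$. ∎

## Appendix C. Proof of Theorem 10

Use the token game with payoff $F_1$, and let $M=N+2$.

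**The election.** The opposition is one party $\bar c$. The coalition is $\{c_0,c_1,\dots,c_k\}$, where $k=M\max_jw_j$. For each $j\in U$ there is a voter with order
$$c_0\succ\bar c\succ c_1\succ\dots\succ c_k .$$
Thus $L$ prevails in conflicts. The budgets are $B_L=W$ and $B_R=N$. Choose $\varphi$ so that the target is met exactly when $A$ gains at least $MW-N+6\ell$ points, and let $q=\alpha$.

**Prices.** For shift prices, let $s_j(1)=1$ and $s_j(x)=w_j$ for $2\le x\le Mw_j$. Larger shifts are unaffordable. For swap prices, let $sw_j(c_0,\bar c)=1$, $sw_j(\bar c,c_1)=w_j$, and $sw_j(\bar c,c_i)=0$ for $2\le i\le Mw_j$. All other swaps are unaffordable. In both models:

- every offer costs at least 1 and takes at most one point from $A$;
- $R$ can take one point from $A$ at price 1;
- an affordable offer that gains at least two points for $A$ costs at least $w_j$ and gains at most $Mw_j$;
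- $L$ can gain $Mw_j$ points at price $w_j$.

**If the value is at most $\alpha$.** For a legal $J$, briber $L$ can gain $MW$ points from the voters in $J$. If $v$ marks the at most $N$ voters approached by $R$, the net gain is at least $MW-v(U\setminus J)$. So $L$ succeeds whenever the score is at least $6\ell$. By Lemma 12, an optimal strategy of $R$ gives a faithful distribution.

**If a faithful distribution exists.** Let $R$ draw $v$ from it and offer to lift $\bar c$ to the top for each voter with $v_j=1$. Fix a bribe of $L$, and let $J$ be the set of voters from whom it gains at least two points. Then $w(J)\le W$, and $L$'s offers gain at most $Mw(J)+W-w(J)$ points.

If $w(J)<W$, this is at most $MW-N-1$, and $L$ fails. If $w(J)=W$, then $J$ is legal and $L$ makes no other offers. The net gain is then at most $MW-N+v(J)$, so by Lemma 12 he succeeds with probability at most $\alpha$.

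So the value exceeds $q$ exactly when $\omega\in\mathcal L$. ∎
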